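# A Short Convergence Proof for DP-FedAdamW, and the Limits of Its Stated Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FedAdamW [1] is a differentially private federated optimizer whose convergence theorem asserts a linear speedup with no heterogeneity assumption. We give a short proof by showing that, for suitable hyperparameters, one round is one heavy-ball step with a small error. The theorem needs a side condition: we give a problem on which its bound fails under every choice of hyperparameters. We prove a bound for all problems satisfying the original assumptions and deduce the stated rate in three regimes. In the first, the variance bound $\sigma_l$ is positive and Adam's constant $\epsilon$ lies below an explicit threshold. The rate then holds for every dimension, participation level, noise level and horizon.

## 1. Introduction

In differentially private federated learning (DPFL), clients train a shared model on clipped, noisy gradients. Liu, Miao, Xi and Liu [1] adapt AdamW to this setting. Their main theorem asserts that

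$$
\mathcal A_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\ \lesssim\ \sqrt{\frac{L\Delta\sigma_l^2}{SKT\epsilon^2}}+\frac{L\Delta}{T}+\frac{\sigma^2G_g^2}{s^2R^2}. \tag{$\star$}
$$

Here $L$, $\sigma_l^2$ and $G_g$ bound the smoothness, gradient variance and gradient entries, and $\Delta=f(\theta^0)-\inf f$. The other symbols are defined in Section 3. The statement leaves the hyperparameters to be chosen in the proof. That proof uses six lemmas and three coupled error sequences.

**Challenges.** Two effects are missing from it. **(i) Client sampling** adds variance that $\sigma_l$ does not measure. **(ii) Client-specific preconditioners** bias the average update. This leads us to ask: **when is $(\star)$ true, and how little is needed to prove it?**

**Our contributions.**

- **A short proof.** Three elementary lemmas give a general bound, and from it $(\star)$ in three regimes (Theorem 1). They cover local momentum, block averaging, the DP correction and alignment, with no coupled error recursion.
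- **A correction.** We do not prove $(\star)$ unconditionally, because it is false in that form (Proposition 1). Our general bound also fails if the second-moment parameters are fixed in advance (Proposition 2).

## 2. Related work

**Momentum in federated learning.** The argument in [1] follows the pattern of Cheng et al. [3], whose FedAvg-M theorem concerns SGD steps, full participation and a separate server step size. FedAdamW [2] states the non-private version of $(\star)$ for $\beta_1=\lambda=0$. We know of no other proof of $(\star)$. Our route is closest to FedCM [4], which treats alignment as server momentum and uses the classical auxiliary sequence for heavy-ball methods [5, 6]. Lemma 3 is a version of that standard argument.

**Adaptive optimization.** Comparing an adaptive step with one that does not depend on the current sample is a known device [7, 8]. So is taking $\beta_2$ closer to one as the horizon grows [8]. Tang et al. [9] subtract the DP variance from Adam's second moment and, as we do, analyze the case of inactive clipping.

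**Obstructions under heterogeneity.** Chen et al. [10] show that unshared adaptive rates can cause divergence, and Proposition 2 uses their mechanism. FedMIX-P [11] controls this bias by mixing local preconditioners with a shared one. Its analysis assumes bounded preconditioner drift and leaves momentum aside. Zaccone et al. [12] show that momentum does not remove the effect of heterogeneity under cyclic participation.

**What is added here.** The second-moment recursion of DP-FedAdamW itself keeps all preconditioners near one deterministic sequence. This lets the standard heavy-ball argument apply directly.

## 3. DPFL framework

The objective is $f=\frac1N\sum_{j=1}^Nf_j$ on $\mathbb R^d$. In round $t=0,\dots,T-1$, a uniformly random set of $S$ clients is selected. We number these clients $i=1,\dots,S$ and write $f_i^t$ for their losses. Client sets, mini-batches and noise vectors are drawn independently.

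Client $i$ starts from $\theta_i^{t,0}=\theta^t$, $m_i^{t,0}=0$ and $v_i^{t,0}=\bar v^t$. At step $k=1,\dots,K$, it averages $sR$ per-sample gradients at $\theta_i^{t,k-1}$, each clipped to norm $C$. Adding $\mathcal N(0,\tau^2I)$ noise, where $\tau=\sigma C/(sR)$, gives $\tilde g_i^{t,k}$. With $i,t$ suppressed and operations taken coordinatewise,

$$
\begin{aligned}
m^k&=\beta_1m^{k-1}+(1-\beta_1)\tilde g^k, & \hat m^k&=m^k/(1-\beta_1^k),\\
v^k&=\beta_2v^{k-1}+(1-\beta_2)\,\tilde g^k\odot\tilde g^k, & \vartheta^k&=1\Big/\Big(\sqrt{v^k/(1-\beta_2^k)-\tau^2}+\epsilon\Big),\\
a^k&=\hat m^k\odot\vartheta^k-\lambda\theta^{k-1}, & \theta^k&=\theta^{k-1}-\eta\,(a^k+\gamma\Delta_G^t).
\end{aligned}\tag{1}
$$

The server obtains $\bar v^{t+1}$ by averaging $v_i^{t,K}$ within fixed coordinate blocks and over clients. It also sets

$$
\Delta_G^{t+1}=-\frac1{SK\eta}\sum_{i=1}^S(\theta_i^{t,K}-\theta^t),\qquad
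\theta^{t+1}=\theta^t-\eta_g\eta K\,\Delta_G^{t+1}. \tag{2}
$$

**Server step.** Algorithm 1 of [1] is the case $\eta_g=1$. The proof in [1] chooses the server step separately from $\eta$, so we allow any $\eta_g\ge1$.

**Noise.** We use the noise scale that matches the second-moment correction of [1]. Its displayed noise formula has an extra factor $C$.

**Initialization.** We set $\Delta_G^0=0$, which is the condition $g^0=0$ of [1]. That paper does not specify $\bar v^0$, and we take $\bar v^0=v_0\mathbf 1$. If $\sigma>0$, then $v_0$ must be positive, since otherwise the first radicand in (1) is negative with positive probability.

## 4. Motivation and challenges

**Challenge 1: Client sampling.** Lemma 4 of [1] bounds the average over the selected clients as though every client took part. The omitted variance is at most

$$
\chi^2:=\sup_\theta\ \mathbb E\Big\|\frac1S\sum_{i=1}^S\nabla f_i^t(\theta)-\nabla f(\theta)\Big\|^2 .
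$$

It vanishes when $S=N$. Bounded gradients give $\chi^2\le dG_g^2$, so keeping this term requires no new assumption.

**Challenge 2: Client-specific preconditioners.** The factor $\vartheta_i^{t,k}$ depends on the gradients it multiplies. The average update can therefore be nonzero at a stationary point, even with exact gradients and $K=1$.

## 5. Methodology

### 5.1 A deterministic reference preconditioner

Put $M=G_g+2\tau$ and $D=\sqrt d\,M$, and define

$$
h_k=\frac1{\sqrt{v_0/(1-\beta_2^k)}+\epsilon},\qquad H=\sum_{k=1}^Kh_k,\qquad \rho=KT(1-\beta_2)\Big(1+\frac{2M^2}{v_0}\Big).
$$

Lemma 1 shows that replacing $\vartheta_i^{t,k}$ by the scalar $h_k$ costs a relative error of order $\rho$. This handles Challenge 2.

### 5.2 Alignment as heavy-ball momentum

Define

$$
u^t=\frac1{SH}\sum_{i,k}a_i^{t,k},\qquad p^t=\frac{(1-\gamma)K}{H}\Delta_G^t,\qquad \alpha=\frac{\eta_g\eta H}{1-\gamma}.
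$$

Summing the local steps in (1) gives $\Delta_G^{t+1}=\gamma\Delta_G^t+(H/K)u^t$. Hence (2) is exactly

$$
p^{t+1}=\gamma p^t+(1-\gamma)u^t,\qquad \theta^{t+1}=\theta^t-\alpha p^{t+1},\qquad p^0=0. \tag{3}
$$

Lemma 2 splits $u^t$ into $\nabla f(\theta^t)$, a centered noise and a small error. The noise includes the sampling term of Challenge 1.

## 6. Theoretical analysis

### 6.1 Convergence analysis

We use the three assumptions of [1] and suppose $0<\Delta<\infty$.

**Assumption 1 (Smoothness).** Every $\nabla f_j$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** At every $\theta$, the mini-batch gradient $g$ of client $j$ satisfies $\mathbb Eg=\nabla f_j(\theta)$ and $\mathbb E\|g-\nabla f_j(\theta)\|^2\le\sigma_l^2$.

**Assumption 3 (Bounded gradients).** The gradient on any mini-batch satisfies $\|g\|_\infty\le G_g$.

Call $C$ *inactive* if it is at least the norm of every per-sample gradient. We read Assumption 3 as including batches of one sample, so $C=\sqrt d\,G_g$ is inactive. Below, $\lesssim$ hides a factor that depends only on $\beta_1$ and $\gamma$.

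**Theorem 1 (Non-convex convergence).** *Let Assumptions 1–3 hold. Fix any $S\le N$, $K$, $T$, $\sigma\ge0$, $\beta_1,\gamma\in[0,1)$, $\epsilon,v_0>0$ and $\eta_g\ge1$. Take $C$ inactive and $\lambda=0$, and put*

$$
V=\frac{\sigma_l^2+d\tau^2}{SK}+\chi^2 .
$$

*Choose $\beta_2\in(0,1)$ and then $\eta$ so that*

$$
\rho\le\min\Big\{\frac12,\sqrt{\frac{L\Delta}{TD^2}}\Big\},\qquad
\frac1\alpha=\frac{12L}{1-\gamma}+\sqrt{\frac{LVT}{\Delta}}+\Big(\frac{L^2D^2T}{\eta_g^2\Delta}\Big)^{1/3}. \tag{4}
$$

*Then every radicand in (1) is positive, and*

$$
\mathcal A_T\lesssim\sqrt{\frac{L\Delta V}{T}}+\frac{L\Delta}{T}+\Big(\frac{L\Delta D}{\eta_gT}\Big)^{2/3}. \tag{5}
$$

*If $\epsilon\le1$, then $(\star)$ holds in each of the following cases.*

- **(a)** *$\epsilon\le\sigma_l/(D\sqrt{SK})$.*
- **(b)** *$\sigma>0$ and $T\ge L\Delta D^2\,\big(sR/(\sigma G_g)\big)^4$.*
- **(c)** *$S=N$ and $\eta_g\ge D\sqrt{T/(L\Delta)}$. In this case only, the last term of $(\star)$ carries the factor $\kappa=dC^2/(SKG_g^2)$.*

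Appendix A contains the proof and extends it to small nonzero $\lambda$.

Cases (a) and (b) allow $\eta_g=1$ and partial participation. By (a), every problem with $\sigma_l>0$ admits hyperparameters for which Algorithm 1 of [1] satisfies $(\star)$, with $\epsilon$ independent of $T$. In that case the factor $1/\epsilon$ in $(\star)$ pays for client sampling, DP noise and drift, and (5) is the more informative bound. Case (c) is the setting of [3] and also covers $\sigma_l=0$.

### 6.2 Limits of the guarantee

**Proposition 1 (A side condition is necessary).** *For all $S,K\ge1$ and $T\ge2$, there is a problem with $d=L=1$, $G_g=2$, $\sigma_l=0$ and $N=ST$ on which $\mathcal A_T\ge L\Delta/2>0$. This holds for every noise level, batch size and choice of hyperparameters, with negative radicands replaced by zero.*

For a large batch, the right side of $(\star)$ is at most $2L\Delta/T$ on this problem. So $(\star)$ fails by the unbounded factor $T/4$. Since Assumption 2 survives an increase of $\sigma_l$, the bound also fails for any prescribed $\epsilon$ and a small enough $\sigma_l>0$.

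**Proposition 2 (The second moment must be tuned).** *For all $T\ge2$, $\epsilon>0$ and $Q\ge0$, there is a problem with $d=L=K=1$, $S=N=G_g=3$ and $\sigma=\sigma_l=0$ with the following property. If $0\le v_0\le Q(1-\beta_2)$, $C$ is inactive and $\lambda=0$, then $\mathcal A_T\ge2L\Delta>0$ for all $\eta,\eta_g>0$ and $\beta_1,\gamma\in[0,1)$.*

Thus neither (5) nor case (c) holds with $v_0$ and $\beta_2$ both fixed in advance. Both propositions are proved in Appendix B.

## 7. Conclusion

A comparison with one deterministic preconditioner reduces DP-FedAdamW to a heavy-ball method. This gives a short proof of the stated rate under explicit side conditions, which cannot all be dropped. The guarantee concerns inactive clipping, small weight decay and $\beta_2$ close to one, where the preconditioner is nearly deterministic. It does not cover the experimental settings of [1], nor does it show a benefit from adaptivity or alignment. We have not examined the privacy theorem of [1].

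# Supplementary Material

## A. Theoretical Analysis Details

### A.1 Notation

Write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$, and let $\mathcal F^t$ be the history before the clients of round $t$ are selected. The hypotheses of Theorem 1 are in force. In particular, $\rho\le\frac12$ and $L\alpha/(1-\gamma)\le\frac1{12}$.

### A.2 Main Lemmas

**Lemma 1.** *Every radicand in (1) is positive, and*

$$
\|\hat m_i^{t,k}\|_{L^2}\le D,\qquad \|a_i^{t,k}-h_k\hat m_i^{t,k}\|_{L^2}\le\rho h_kD. \tag{6}
$$

*Proof.* A standard Gaussian has $L^6$ norm $15^{1/6}<2$, so each coordinate of a noisy gradient has $L^6$ norm at most $M$. The same holds for $\hat m_i^{t,k}$, which is a convex combination of noisy gradients. This gives the first bound.

Fix a coordinate and let $n=tK+k\le KT$. Every operation on second moments is an average with deterministic weights. By induction, this coordinate of $v_i^{t,k}$ equals $\beta_2^nv_0+(1-\beta_2^n)q$, where $q$ is such an average of squared coordinates of noisy gradients. Thus $q\ge0$ and $\|q\|_{L^3}\le M^2$. The radicand equals $v_0(1+x)/(1-\beta_2^k)$, where

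$$
x=(1-\beta_2^n)\Big(\frac q{v_0}-1\Big)-(1-\beta_2^k)\frac{\tau^2}{v_0}.
$$

Since $1-\beta_2^k\le1-\beta_2^n\le KT(1-\beta_2)$, we have $x\ge-\rho\ge-\frac12$ and $\|x\|_{L^3}\le\rho$. In particular, the radicand is positive.

The ratio $\vartheta/h_k$ lies between $1$ and $(1+x)^{-1/2}$, so

$$
\Big|\frac{\vartheta}{h_k}-1\Big|\le\frac{|x|}{\sqrt{1+x}+1+x}\le|x|.
$$

Hölder's inequality gives $\|\hat m(\vartheta-h_k)\|_{L^2}\le h_k\|\hat m\|_{L^6}\|x\|_{L^3}\le\rho h_kM$ in this coordinate. Square and sum over the $d$ coordinates. ∎

**Lemma 2.** *We have $u^t=\nabla f(\theta^t)+\zeta^t+e^t$, where $\mathbb E[\zeta^t\mid\mathcal F^t]=0$ and*

$$
\mathbb E\|\zeta^t\|^2\le W:=\frac{2V}{1-\beta_1},\qquad \|e^t\|_{L^2}\le B:=D\Big(\rho+\frac{2L\alpha}{\eta_g}\Big).
$$

*Proof.* By (6), $\|a_i^{t,k}\|_{L^2}\le2h_kD$. Hence $\|u^t\|_{L^2}\le2D$, and (3) gives $\|p^t\|_{L^2}\le2D$. Summing the local steps,

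$$
\|\theta_i^{t,k}-\theta^t\|_{L^2}\le\eta\Big(2HD+\frac{\gamma}{1-\gamma}\,2HD\Big)=\frac{2\alpha D}{\eta_g}. \tag{7}
$$

Next, $\frac1H\sum_kh_k\hat m_i^{t,k}=\sum_jw_j\tilde g_i^{t,j}$ for deterministic weights $w_j\ge0$ of sum one. The inequalities $\frac kK(1-\beta_2^K)\le1-\beta_2^k\le1-\beta_2^K$ give $\frac kKh_K\le h_k\le h_K$, so $h_k/H\le2/K$. For $j\le k$, the coefficient of $\tilde g^j$ in $\hat m^k$ is at most $\beta_1^{k-j}$. Therefore

$$
\sum_jw_j^2\le\max_jw_j\le\frac2{K(1-\beta_1)}.
$$

Define

$$
\zeta^t=\Big(\frac1S\sum_i\nabla f_i^t(\theta^t)-\nabla f(\theta^t)\Big)+\sum_{i,j}\frac{w_j}S\Big(\tilde g_i^{t,j}-\nabla f_i^t(\theta_i^{t,j-1})\Big).
$$

Reveal the client set first, and then the local steps one at a time. Clipping is inactive, so each bracket has conditional mean zero when it is revealed. The brackets are thus orthogonal in $L^2$, and

$$
\mathbb E\|\zeta^t\|^2\le\chi^2+\frac{\sigma_l^2+d\tau^2}{S}\sum_jw_j^2\le W.
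$$

The remainder is

$$
e^t=\frac1{SH}\sum_{i,k}\big(a_i^{t,k}-h_k\hat m_i^{t,k}\big)+\sum_{i,j}\frac{w_j}S\big(\nabla f_i^t(\theta_i^{t,j-1})-\nabla f_i^t(\theta^t)\big).
$$

Its $L^2$ norm is at most $B$ by (6), (7) and Assumption 1. ∎

**Lemma 3.** *The iterates satisfy*

$$
\mathcal A_T\le\frac{4\Delta}{\alpha T}+\frac{12L\alpha W}{1-\gamma}+3B^2 .
$$

*Proof.* Let $y^t=\theta^t-\frac{\alpha\gamma}{1-\gamma}p^t$. By (3), $y^0=\theta^0$ and $y^{t+1}=y^t-\alpha u^t$. Smoothness gives

$$
f(y^{t+1})\le f(y^t)-\alpha\langle\nabla f(\theta^t),u^t\rangle+\frac{L\alpha^2\gamma}{1-\gamma}\|p^t\|\,\|u^t\|+\frac{L\alpha^2}2\|u^t\|^2 .
$$

By convexity, $\|p^{t+1}\|^2\le\gamma\|p^t\|^2+(1-\gamma)\|u^t\|^2$. Since $p^0=0$, this implies $\sum_{t<T}\|p^t\|^2\le\sum_{t<T}\|u^t\|^2$. Summing the display and applying Cauchy–Schwarz,

$$
\sum_{t<T}\langle\nabla f(\theta^t),u^t\rangle\le\frac\Delta\alpha+\frac{L\alpha}{1-\gamma}\sum_{t<T}\|u^t\|^2 .
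$$

By Lemma 2,

$$
\mathbb E\langle\nabla f(\theta^t),u^t\rangle\ge\tfrac12\mathbb E\|\nabla f(\theta^t)\|^2-\tfrac12B^2,\qquad
\mathbb E\|u^t\|^2\le3\big(\mathbb E\|\nabla f(\theta^t)\|^2+W+B^2\big).
$$

Taking expectations and dividing by $T$ gives

$$
\frac{\mathcal A_T-B^2}2\le\frac\Delta{\alpha T}+\frac{3L\alpha}{1-\gamma}(\mathcal A_T+W+B^2).
$$

Now use $3L\alpha/(1-\gamma)\le\frac14$ and rearrange. ∎

### A.3 Proof of Theorem 1

Let $Y=L\Delta/T$ and $Z=(DY/\eta_g)^{2/3}$. By (4),

$$
\frac\Delta{\alpha T}=\frac{12Y}{1-\gamma}+\sqrt{YV}+Z,\qquad L\alpha V\le\sqrt{YV},\qquad B^2\le2Y+8Z.
$$

Lemma 3 now gives $\mathcal A_T\lesssim\sqrt{YV}+Y+Z$, which is (5).

If $\epsilon\le1$, then $\sqrt{Y\sigma_l^2/(SK)}$ is at most the first term of $(\star)$. It remains to bound

$$
\mathcal R=\sqrt{Y\Big(\frac{d\tau^2}{SK}+\chi^2\Big)}+Z.
$$

We have $d\tau^2+\chi^2\le D^2$ and $Z\le(D\sqrt Y)^{2/3}Y^{1/3}\le D\sqrt Y+Y$. Hence $\mathcal R\le2D\sqrt Y+Y$.

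- Condition (a) says that $D\sqrt Y$ is at most the first term of $(\star)$.
- Condition (b) says that $D\sqrt Y$ is at most the third term.
- Under (c), $\chi=0$ and $Z\le Y$. Thus $\mathcal R\le2Y+d\tau^2/(SK)=2Y+\kappa\,\sigma^2G_g^2/(sR)^2$. ∎

**Remark (Weight decay).** The theorem also holds if $|\lambda|(\|\theta^0\|+2\alpha DT)\le\rho h_1D$. We show by induction over the steps that (6) then holds with $2\rho\le1$ in place of $\rho$.

Suppose it holds at all earlier steps. By the first paragraph of the proof of Lemma 2, each completed round moves the model by at most $2\alpha D$ in $L^2$, and so does the current partial round. Thus $\|\lambda\theta_i^{t,k-1}\|_{L^2}\le\rho h_1D\le\rho h_kD$. The estimate for $\hat m\odot\vartheta$ in Lemma 1 does not involve $\lambda$, so the induction closes. The rest of the proof is unchanged, except that $B$ at most doubles.

## B. Counterexamples

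Let $\phi(\theta)=\theta^2/2$ for $|\theta|\le1$ and $\phi(\theta)=|\theta|-\frac12$ otherwise. This function is even and $1$-smooth, with $|\phi'|\le1$. In both examples every sample of client $j$ has loss $f_j$, so $\sigma_l=0$.

### B.1 Proof of Proposition 1

Take $N=ST$, $\theta^0=0$, $f_1(\theta)=\phi(\theta)-\theta$ and $f_j=\phi$ for $j\ge2$. Then $f(\theta)=\phi(\theta)-\theta/N$ and $\Delta=1/(2N^2)$. Moreover, $f'(\theta)^2\ge1/N^2$ for $\theta\le0$.

With probability at least $1-tS/N=1-t/T$, client 1 is not selected before round $t$. Condition on any such sequence of selections. All losses used so far are even. Negating all noise variables therefore negates every model, first moment and $\Delta_G$, and leaves every second moment unchanged. So $\theta^t$ has a symmetric conditional law, and $\Pr(\theta^t\le0)\ge\frac12(1-t/T)$. It follows that

$$
\mathcal A_T\ge\frac1{2N^2T}\sum_{t<T}\Big(1-\frac tT\Big)\ge\frac1{4N^2}=\frac{L\Delta}2. \qquad\blacksquare
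$$

### B.2 Proof of Proposition 2

Take $f_1(\theta)=\phi(\theta)+2\theta$ and $f_2(\theta)=f_3(\theta)=\phi(\theta)-\theta$, so that $f=\phi$.

A client with gradient $g$ has radicand $c_t+g^2$, where $c_t=\beta_2\bar v^t/(1-\beta_2)$. Since $g^2\le9$, we have $\bar v^t\le v_0+9t(1-\beta_2)$, and hence $0\le c_t\le Q+9T$. For $\theta\in[0,1]$, the mean adaptive direction is $U(c_t,\theta)$, where

$$
U(c,\theta)=\frac13\Big(\frac{\theta+2}{\sqrt{c+(\theta+2)^2}+\epsilon}+\frac{2(\theta-1)}{\sqrt{c+(\theta-1)^2}+\epsilon}\Big).
$$

We have $|U|\le1$ and $U(c,0)<0$ for all $c\ge0$. By compactness there is $r\in(0,1)$, depending only on $Q,T,\epsilon$, such that $U\le-r$ on $[0,Q+9T]\times[0,r]$.

Start at $\theta^0=\delta:=r^2/(2T^3)$, so that $2L\Delta=\delta^2$. Put $\ell=\eta\eta_g$ and $\theta^{-1}=\theta^0$. While $\theta^t\in[0,r]$,

$$
\theta^{t+1}-\theta^t=\gamma(\theta^t-\theta^{t-1})-\ell\,U(c_t,\theta^t).
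$$

If $\ell\le r/(2T^2)$, induction gives $0\le\theta^{t+1}-\theta^t\le(t+1)\ell$ and $\delta\le\theta^t\le\delta+\ell T^2\le r$ for all $t<T$. Hence $\mathcal A_T\ge\delta^2$.

If $\ell>r/(2T^2)$, then $\theta^1\ge\ell r>T\delta$. As $T\delta\le1$, we get $f'(\theta^1)\ge T\delta$. Hence $\mathcal A_T\ge T\delta^2\ge\delta^2$. ∎
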